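# CONDITIONAL LOWER BOUNDS FOR CONSTRAINED SEQUENTIAL SEARCH, AND THE ROLE OF ORDER DIMENSION

Claude

*Autonomous unpublished manuscript*

Kadane and Simon gave a single theory of optimal strategies for two search problems under partial ordering constraints. We study how far that theory can be made efficient. The problem with one hidden object is known to be approximable within a factor of 2. For independently hidden objects, with expected number $M$, suppose the order is given as an intersection of $d$ linear orders, $d\ge2$ fixed. We give a polynomial-time algorithm with ratio $O((1+M)^{1-1/\lfloor d/2\rfloor})$. Under the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$, this is best possible up to a power of $\ln M$. Under these assumptions, then, a constant ratio is attainable exactly when $d\le3$. For arbitrary orders we find the exact approximation threshold, under a hypothesis of Bansal and Khot, along a family joining the two problems. Corresponding results hold for the first step of the Kadane–Simon algorithm.

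*Key words and phrases.* Search theory, sequential testing, precedence constraints, order dimension, hardness of approximation.

## 1. Two search problems

A set $S$ of $n$ boxes is searched, one box at a time, until an object is found or no box remains. Box $k$ costs $c_k$ to search and contains an object with probability $p_k$. The searches must respect a given partial order, and the expected cost is to be minimized.

In the *first problem* there is at most one object, so the successes are disjoint events. This is equivalent to minimizing weighted completion time on one machine. Sidney (1975) showed that an optimal strategy may begin with an initial set of greatest probability per unit cost, and Lawler (1978) showed how to find such a set in polynomial time. Repeating this step gives at most twice the optimal cost (Chekuri and Motwani (1999); Margot, Queyranne and Wang (2003)).

In the *second problem* the successes are independent, and $M=\sum p_k$ is the expected number of objects. This problem is also known as least-cost fault detection, or as testing a series system. Garey (1973) and Monma and Sidney (1979) treat special orders, and Kelly (1982) relates it to other sequential models.

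Kadane and Simon (1977) placed both problems in one class and characterized the optimal strategies for every member. Their Algorithm 1 repeatedly selects an initial strategy maximizing an index $\phi$. They did not bound its running time. Since exact optimization is NP-hard (Lawler (1978)), the natural strengthening would be a polynomial-time version with a bounded loss, as exists for the first problem.

Theorems 2 and 3, our main results, determine how far this is possible in terms of the dimension $d$ of the order. For the second problem and large $M$, the best polynomial-time ratio has the following size, up to logarithmic factors when $d\ge4$.

| dimension | 2, 3 | 4, 5 | 6, 7 | $2r,\ 2r+1$ |
|---|---|---|---|---|
| ratio | constant | $M^{1/2}$ | $M^{2/3}$ | $M^{1-1/r}$ |

The upper bounds require the $d$ linear orders as input. The lower bounds hold even when these are supplied, and assume the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$. Theorem 1 treats the simpler case of arbitrary orders.

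## 2. A family containing both problems

A *strategy* is a string of distinct boxes. Fix a rational $m\le0$. For a single box put $F(k)=c_k$, $f(k)=-c_k$ and $G(k)=p_k$. Extend these functions by the Kadane–Simon recurrences

$$\begin{aligned}F(ab)&=F(a)+F(b)+G(a)f(b),\\ f(ab)&=f(a)+[1+mG(a)]f(b),\\ G(ab)&=G(a)+[1+mG(a)]G(b).\end{aligned}\tag{2.1}$$

The $c_k$ and $p_k$ are positive rationals, with $1+mp_k>0$ and with $G\le1$ on all strategies. For $m=0$ and $m=-1$ we obtain the first and second problems, $F$ being the expected cost and $G$ the probability of success. The index is $\phi=f/G$. We work with the positive quantity

$$J(a)=-\phi(a)=-f(a)/G(a).$$

Let $g(u)=(e^{mu}-1)/m$, with $g(u)=u$ when $m=0$. Define the *hazard* $h_k$ by $g(h_k)=p_k$. We write $c(\cdot)$, $p(\cdot)$ and $h(\cdot)$ for sums over a set or a strategy. Regarding cost as time, let $H_a(t)$ be the total hazard of the boxes that $a$ has finished by time $t$.

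**Lemma 1.** *For every strategy $a$, $G(a)=g(h(a))$, and*

$$F(a)=\int_0^{c(a)}[1-g(H_a(t))]\,dt,\qquad -f(a)=\int_0^{c(a)}g'(H_a(t))\,dt.\tag{2.2}$$

PROOF. We have $g(u+v)=g(u)+[1+mg(u)]g(v)$ and $g'=1+mg$. By (2.1), appending $k$ to $a$ adds $c_k[1-G(a)]$ to $F$ and $c_k[1+mG(a)]$ to $-f$. The result follows by induction. □

In particular $G$ depends only on the set searched, and we apply it to sets as well.

## 3. Constraints and hypotheses

A set is *initial* if it contains all predecessors of its members. The set consisting of $k$ and its predecessors is written $\downarrow k$. A strategy is *initial* if each of its prefixes forms an initial set, and *complete* if it also contains every box. We consider two tasks.

- The *strategy task* is to minimize $F$ over complete strategies.
- The *index task* is to minimize $J$ over nonempty initial strategies. Step 1 of Kadane and Simon's Algorithm 1 solves this task exactly.

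A ratio $\alpha\ge1$ is *attainable* if a polynomial-time algorithm always returns a solution of value at most $\alpha$ times the minimum.

A *realizer* is a list of linear orders whose intersection is the given order, and the *dimension* is the least length of a realizer. Parallel constraints have dimension at most 2. The forests discussed by Garey and by Kadane and Simon have dimension at most 3 (Trotter and Moore (1977)).

Our algorithms use two published facts.

**Fact 1** (Lawler (1978)). For positive rational weights $w_k$ and costs $c_k$, a nonempty initial set maximizing $w(I)/c(I)$ can be found in polynomial time.

**Fact 2** (Boissonnat, Sharir, Tagansky and Yvinec (1998); see Kaplan, Rubin, Sharir and Verbin (2008)). Fix $d\ge2$, and take $s$ points of $\mathbb R^d$, no two agreeing in any coordinate. The number of maximal open orthants $\prod_i(-\infty,y_i)$, $y_i\le\infty$, containing none of the points is $O((1+s)^{\lfloor d/2\rfloor})$.

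The lower bound of Section 4 uses the following hypothesis. Bansal and Khot (2009) derive it from a variant of the Unique Games Conjecture; see also Bazzi and Norouzi-Fard (2015).

**Hypothesis BK.** For each integer $q\ge2$, with $\delta=1/q$, it is NP-hard to distinguish these cases for a bipartite graph with sides $X,Y$ of equal size $N$.

- *Yes.* There are partitions $X_1,\dots,X_q$ and $Y_1,\dots,Y_q$, all parts of size at least $(1-\delta)N/q$, with no edge between $X_i$ and $Y_j$ for $j<i$.
- *No.* Any subsets of $X$ and of $Y$, each of size at least $\delta N$, are joined by an edge.

In an undirected graph with rational edge weights, let $\pi$ be the degree-proportional distribution on the vertices. Let $(u,v)$ be one step of the random walk started from $\pi$, and put $\partial(A)=\Pr(u\in A,\ v\notin A)$. Section 6 uses the Small-Set Expansion Hypothesis of Raghavendra and Steurer (2010).

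**Hypothesis SSE.** For each $\eta\in(0,\frac12)$ there is a $\delta>0$ for which it is NP-hard to distinguish these cases for a regular graph: some $A$ with $\pi(A)=\delta$ has $\partial(A)\le\eta\delta$, or every such $A$ has $\partial(A)\ge(1-\eta)\delta$.

**Fact 3** (Raghavendra, Steurer and Tulsiani (2012), main theorem). Assume SSE. For every integer $q\ge2$ and all small $\epsilon,\zeta>0$, it is NP-hard to distinguish these cases for a weighted graph.

- *Yes.* There are $q$ disjoint sets $U$, each with $\pi(U)=1/q$ and $\partial(U)\le(\epsilon+o(\epsilon))\pi(U)$.
- *No.* Every set $A$ has $\partial(A)\ge\Pr(Z\ge t,\ Z'<t)-\zeta$. Here $Z,Z'$ are jointly standard normal with correlation $1-\epsilon/2$, and $\Pr(Z\ge t)=\pi(A)$.

*Zero costs and hazards.* Our reductions are easiest to describe with some $c_k$ or $h_k$ equal to zero, and with $J=\infty$ when $G=0$. This causes no loss. Each constructed problem has a *root*, a box of fixed positive cost preceding all others, and has fixed total cost and fixed total hazard $L$.

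Given a small rational $\xi>0$, add $\xi/n$ to every cost, and choose a rational $p_k$ whose hazard lies between $(1-\xi)h_k+\xi L/(2n)$ and $(1-\xi)h_k+\xi L/n$. This takes polynomial time and keeps the total hazard at most $L$. Since $g$ and $g'$ are Lipschitz on $[0,L]$, the values of $F$, $f$ and $G$ change by $O(\xi)$, uniformly in $n$ and the strategy. So does $1/J$ on nonempty initial strategies, because $-f$ is at least the cost of the root. Every strict gap proved below therefore survives with positive rational data.

## 4. Search under an arbitrary partial order

Fix a rational $\Gamma\in(0,1]$ with $1+m\Gamma>0$, and consider problems with $G(S)\le\Gamma$. Define $L$ by $g(L)=\Gamma$, and put

$$\tau_F=\frac{L}{\int_0^L[1-g(u)]\,du},\qquad \tau_J=\frac L\Gamma .$$

For the first problem, $\tau_F=2/(2-\Gamma)$ and $\tau_J=1$. For the second, both equal $-\ln(1-\Gamma)/\Gamma$, which is unbounded as $\Gamma\to1$.

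**Theorem 1.** *Fix $m$ and $\Gamma$ as above.*

(a) *Every ratio above $\tau_F$ is attainable for the strategy task, and every ratio above $\tau_J$ for the index task.*

(b) *Under Hypothesis BK, attaining a fixed ratio below $\tau_F$ for the strategy task, or below $\tau_J$ for the index task, is NP-hard.*

PROOF. (a) Suppose first that the hazards are rational. By Fact 1, repeatedly remove an initial set $D_i$ of the remaining boxes maximizing $\rho_i=h(D_i)/c(D_i)$. Then $\rho_1\ge\rho_2\ge\cdots$. Let $\bar H$ be the concave function that starts at zero and has slope $\rho_i$ on successive intervals of length $c(D_i)$. Every initial set $I$ satisfies

$$h(I)\le\sum_i\rho_i\,c(I\cap D_i)\le\bar H(c(I)).$$

Hence $H_a\le\bar H$ for every initial strategy $a$.

Write $s=1-g$, let $\bar s(u,v)$ be the mean of $s$ on $[u,v]$, and put $u_i=h(D_1\cup\dots\cup D_i)$. By (2.2), every complete strategy costs at least $\sum c(D_i)\bar s(u_{i-1},u_i)$. Searching the $D_i$ in turn, each in any feasible order, costs at most $\sum c(D_i)s(u_{i-1})$. Since $s$ decreases, it suffices to show that $\bar s(u,L)\ge s(u)/\tau_F$ for $0\le u<L$.

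Integration gives

$$\bar s(u,L)=w_us(u)+(1-w_u)s(L),\qquad w_u=\frac1z-\frac1{e^z-1},\quad z=|m|(L-u),$$

with $w_u=\frac12$ if $m=0$. This weight decreases in $z$, because $2\sinh(z/2)>z$. Thus $w_u\ge w_0$. As $0<s(u)\le1$,

$$\bar s(u,L)/s(u)\ge w_u+(1-w_u)s(L)\ge w_0+(1-w_0)s(L)=1/\tau_F.$$

For the index task, every initial $a$ has $H_a(t)\le\rho_1t$ and $c(a)\ge h(a)/\rho_1$. Since $g'$ is nonincreasing, (2.2) gives $J(a)\ge1/\rho_1$. A feasible ordering of $D_1$ has $J\le c(D_1)/G(D_1)\le\tau_J/\rho_1$, because $u/g(u)$ is nondecreasing.

In general, round the hazards down to rationals. The integrands in (2.2) are at least $(1+m\Gamma)\min p_k$, and $G\ge\min p_k$ on nonempty strategies. Polynomially many digits therefore give any prescribed relative accuracy.

(b) Take a graph from Hypothesis BK, with $q$ a perfect square. Each vertex of $X$ becomes a box of cost $1/N$ and hazard 0. Each vertex of $Y$ becomes a box of cost 0 and hazard $L/N$, preceded by its neighbors. Add a root of cost $\sqrt\delta$ and hazard 0.

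In the Yes case, search the root and then $X_1,Y_1,X_2,Y_2,\dots$. The first $i$ pairs cost at most $i/q+\delta$ and have hazard at least $L(i/q-\delta)$. Hence $H(\sqrt\delta+t)\ge L(t-3\delta)$ for $0\le t\le1$. By (2.2), this strategy has

$$F\le1/\tau_F+\sqrt\delta+3\delta,\qquad J\le1/L+(\sqrt\delta+3\delta)/\Gamma.$$

In the No case, an initial set of cost at most $1-\delta$ has hazard at most $\delta L$. Every complete strategy therefore has $F\ge(1-\delta)(1-g(\delta L))$. A nonempty initial strategy with $h(a)\le\delta L$ has $J(a)\ge\sqrt\delta/(\delta L)$. Any other has $c(a)>1-\delta$, and so $J(a)\ge(1-\delta)g'(\delta L)/\Gamma$.

As $\delta\to0$, the two gaps tend to $\tau_F$ and $\tau_J$. □

## 5. An algorithm for orders of bounded dimension

For the rest of the paper $m=-1$, so $F=-f$. Fix $d\ge2$ and put $r=\lfloor d/2\rfloor$. For every set $I$,

$$\tfrac12\min\{1,p(I)\}\le G(I)\le\min\{1,p(I)\},\qquad p(I)\le h(I).\tag{5.1}$$

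Put $\psi(I)=G(I)/c(I)$. Let $\psi^*(N)$ be its maximum over the nonempty initial sets of the order induced on $N\subseteq S$.

Given a realizer of length $d$, let $x_i(k)\in\{1,\dots,n\}$ be the rank of box $k$ in the $i$th linear order. For $y\in\{1,\dots,n+1\}^d$ put

$$O(y)=\{k:\ x_i(k)<y_i\text{ for all }i\}.$$

The sets $D\cap O(y)$ are the *corners* of $D$. There are at most $(n+1)^d$ of them, including $D$ itself, and they are initial if $D$ is.

**Algorithm A.** All predecessors and initial sets below refer to the order induced on the current set $N$.

0. Put $N=S$.
1. For each value $B$ taken by $c(\downarrow k)$, $k\in N$, find a nonempty initial set $D_B\subseteq\{k\in N:c(\downarrow k)\le B\}$ maximizing $p(D_B)/c(D_B)$.
2. Among the nonempty corners of all the $D_B$, choose one, $I$, maximizing $\psi$.
3. Search $I$ next, in any feasible order, and delete it from $N$. If $N$ is not empty, return to 1.

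By Fact 1 the algorithm takes polynomial time. Four lemmas will establish its guarantee.

**Theorem 2.** *For the second problem with a given realizer of fixed length $d\ge2$, Algorithm A attains the ratio $C_d(1+M)^{1-1/r}$ for the strategy task. Here $M=p(S)$, and $C_d$ depends only on $d$. Its first iteration attains the same ratio for the index task.*

**Lemma 2.** *If $a$ is an initial strategy on a nonempty set $I$, then $1/(2\psi^*(S))\le J(a)\le1/\psi(I)$.*

PROOF. The upper bound follows from $F(a)\le c(I)$. Write $\psi^*=\psi^*(S)$. The boxes finished by time $t$ have $G\le\psi^*t$, and $c(I)\ge G(I)/\psi^*$. Hence

$$F(a)\ge\int_0^{G(I)/\psi^*}(1-\psi^*t)\,dt\ge\frac{G(I)}{2\psi^*}.\qquad\square$$

**Lemma 3.** *There is a constant $A\ge1$, depending only on $d$, with the following property. Let $D$ be initial, let $0<K\le c(D)$, and suppose $c(\downarrow k)\le K$ for all $k\in D$. Then some corner $Q_0$ of $D$ satisfies*

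$$c(Q_0)\le AK,\qquad p(Q_0)\ge A^{-1}p(D)\,(K/c(D))^r.$$

PROOF. Let $\lambda>0$ be the maximum of $p(Q)e^{-c(Q)/(2K)}$ over corners $Q$ of $D$, attained at $Q_0$. We first show that every corner satisfies

$$p(Q)\le A'\lambda\,(1+c(Q)/K)^r,\tag{5.2}$$

where $A'$ depends only on $d$.

Form a random set $R\subseteq Q$ by including each $k$ independently with probability $1-e^{-c_k/K}$. Form $R'$ in the same way with $2K$ in place of $K$. Let $\mathcal Y(R)$ consist of the coordinatewise maximal $y$ with $O(y)\cap R=\emptyset$.

For $k\in Q$, the set $R$ misses $\downarrow k$ with probability at least $1/e$. Since $\downarrow k=O(x_1(k)+1,\dots,x_d(k)+1)$, in that event $k\in O(y)$ for some $y\in\mathcal Y(R)$. Each $Q_y=Q\cap O(y)$ is again a corner of $D$, so

$$\frac{p(Q)}e\le\sum_y\Pr(y\in\mathcal Y(R))\,p(Q_y)\le\lambda\sum_y\Pr(y\in\mathcal Y(R))\,e^{c(Q_y)/(2K)}.\tag{5.3}$$

Now $y\in\mathcal Y(R)$ exactly when two conditions hold:

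(i) $R$ misses $Q_y$;

(ii) for each $i$ with $y_i\le n$, the unique box $k$ with $x_i(k)=y_i$ belongs to $R$ and has $x_j(k)<y_j$ for all $j\ne i$.

Unless it is impossible, (ii) asks that $R$ contain at most $d$ specified boxes outside $Q_y$. Since $1-e^{-z}\le2(1-e^{-z/2})$,

$$\Pr(y\in\mathcal Y(R))\le2^de^{-c(Q_y)/(2K)}\Pr(y\in\mathcal Y(R')).$$

Thus (5.3) gives $p(Q)\le e\,2^d\lambda\,E|\mathcal Y(R')|$.

Reading $n+1$ as $\infty$, the members of $\mathcal Y(R')$ are maximal empty orthants. By Fact 2 there are $O((1+|R'|)^r)$ of them. Also $|R'|$ is stochastically at most a Poisson variable of mean $c(Q)/(2K)$. This proves (5.2).

Taking $Q=Q_0$ in (5.2) gives $e^{c(Q_0)/(2K)}\le A'(1+c(Q_0)/K)^r$, which bounds $c(Q_0)/K$ in terms of $d$. Taking $Q=D$ gives

$$p(Q_0)\ge\lambda\ge\frac{p(D)}{A'(2c(D)/K)^r}.\qquad\square$$

**Lemma 4.** *The set chosen in step 2 has $\psi(I)\ge\psi^*(N)/\alpha$, where $\alpha=2A^2(1+M)^{1-1/r}$.*

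PROOF. Work in the order induced on $N$. Let $I^*$ attain $\psi^*=\psi^*(N)$, and put $B=\max_{k\in I^*}c(\downarrow k)$. Then $B\le c(I^*)\le1/\psi^*$. Put $D=D_B$ and $z=p(D)$. Since $I^*$ is a candidate for $D_B$,

$$z/c(D)\ge p(I^*)/c(I^*)\ge\psi^*.$$

If $z\le1$, or if $z>1$ and $c(D)\le B$, then (5.1) gives $\psi(D)\ge\psi^*/2$.

Otherwise put $K=\max\{B,\ c(D)z^{-1/r}\}$. Then $K\le c(D)$ and $K\le z^{1-1/r}/\psi^*$. Lemma 3 gives a corner with $p(Q_0)\ge1/A$ and $c(Q_0)\le AK$. By (5.1), $\psi(Q_0)\ge1/(2A^2K)\ge\psi^*/\alpha$. □

**Lemma 5.** *The strategy produced by Algorithm A has expected cost at most $(4\alpha+2)F^*$, where $F^*$ is the minimum.*

PROOF. At iteration $j$, let $N_j$ be the remaining set and $I_j$ the chosen set. Put $u_j=1-G(S\setminus N_j)$ and $\psi_j=\psi^*(N_j)$. The iteration contributes at most

$$u_jc(I_j)=\frac{u_j-u_{j+1}}{\psi(I_j)}\le\alpha\,\frac{u_j-u_{j+1}}{\psi_j}.\tag{5.4}$$

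For an optimal strategy, let $E_t$ be the set finished by time $t$, and let $s(t)=1-G(E_t)$ for $0\le t<c(S)$. By independence,

$$s(t)\ge u_j[1-G(E_t\cap N_j)]\ge u_j(1-\psi_jt).$$

If $1/(2\psi_j)>c(S)$, it follows that $F^*\ge u_jc(S)/2$. Such iterations contribute at most $2F^*\sum_jc(I_j)/c(S)\le2F^*$ in all.

For any other iteration and any $v\in(u_{j+1}/2,\ u_j/2]$, the set $\{t:s(t)\ge v\}$ has length at least $1/(2\psi_j)$. Integrating over these disjoint ranges of $v$ gives $F^*\ge\sum(u_j-u_{j+1})/(4\psi_j)$, the sum being over these iterations. By (5.4) they contribute at most $4\alpha F^*$. □

PROOF OF THEOREM 2. Lemma 5 covers the strategy task. Lemmas 2 and 4 give the ratio $2\alpha$ for the index task. □

## 6. A lower bound for orders of bounded dimension

The exponent in Theorem 2 came from counting orthants. We now show that, under SSE, no efficient method has a smaller one.

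**Theorem 3.** *Assume Hypothesis SSE. For each $d\ge4$, with $r=\lfloor d/2\rfloor$, there is a constant $\beta_d$ such that the following holds for every sufficiently large fixed integer $M$. For instances of the second problem with $p(S)\le M$ and a given realizer of length $d$, it is NP-hard to attain the ratio*

$$M^{1-1/r}/(\ln M)^{\beta_d},$$

*for either the strategy task or the index task.*

We shall place the objects on $r$-tuples of vertices of a graph, weighted as the endpoints of $r$ independent walks from a common start. The walks must be long enough that, in the No case, the endpoints behave almost independently. They must also be short enough that, in the Yes case, a small set often holds all $r$ of them. Lemmas 8 and 9 show that one length does both.

**Lemma 6.** *Assume SSE. There is an absolute constant $b>0$ such that, for each integer $q\ge2$ and each $\mu\in(0,\frac12)$, there is an $\epsilon\in(0,\frac12]$ for which the following cases are NP-hard to distinguish.*

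- *Yes. Some set $U$ has $\pi(U)=1/q$ and $\partial(U)\le2\epsilon\,\pi(U)$.*
- *No. Every set $A$ with $\mu\le\pi(A)\le\frac12$ has $\partial(A)\ge\pi(A)\sqrt{b\epsilon\ln(1/\pi(A))}$.*

PROOF. Apply Fact 3. The usual formula for the derivative of a bivariate normal probability with respect to the correlation gives

$$\Pr(Z\ge t,\ Z'<t)=\frac1{2\pi}\int_{1-\epsilon/2}^1\frac{e^{-t^2/(1+\rho)}}{\sqrt{1-\rho^2}}\,d\rho\ \ge\ \frac{\sqrt\epsilon}{2\pi}\,e^{-t^2/(2-\epsilon/2)}.$$

For $\mu\le\pi(A)\le\frac12$, the value of $t$ lies in a bounded interval. For small $\epsilon$ the last exponential is therefore at least $\frac12e^{-t^2/2}$. By the standard normal tail estimates, $e^{-t^2/2}$ is at least an absolute constant times $\pi(A)\sqrt{\ln(1/\pi(A))}$. Finally, choose $\zeta$ below half the resulting bound throughout this range. □

Let $q$ be large, take $\mu=q^{-r}/2$, and let $V$ be the vertex set of a graph from Lemma 6. Let $W$ be the transition operator of the lazy walk, which stays in place with probability $\frac12$. Norms and inner products are taken with respect to $\pi$. The operator $W$ is self-adjoint, with spectrum in $[0,1]$. Put

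$$\ell_0=\left\lceil\frac{32r}{b\epsilon}\right\rceil,\qquad j_0=\lceil\log_2\log_2q\rceil,\qquad \ell=j_0\ell_0.$$

**Lemma 7.** *In the No case, suppose $y:V\to[0,1]$ has support of measure at most $x\le\frac12$. Then*

$$\|Wy\|_2^2\le\max\{x^{b\epsilon/16}\|y\|_2^2,\ q^{-r}\}.$$

PROOF. Since $W$ is a contraction, we may assume $\|y\|_2^2\ge q^{-r}=2\mu$. Put $\kappa^2=b\epsilon\ln(1/x)$. Every set of measure at most $x$ has $\partial(A)\ge\kappa(\pi(A)-\mu)$. For a stationary step $(u,v)$ of the original walk, therefore,

$$E|y(u)^2-y(v)^2|=2\int_0^1\partial(\{y^2>t\})\,dt\ge2\kappa(\|y\|_2^2-\mu)\ge\kappa\|y\|_2^2.$$

By the Cauchy–Schwarz inequality, the left side is at most $2\|y\|_2[E(y(u)-y(v))^2]^{1/2}$. Also

$$E(y(u)-y(v))^2=4\left(\|y\|_2^2-\langle y,Wy\rangle\right).$$

Hence $\|Wy\|_2^2\le\langle y,Wy\rangle\le(1-\kappa^2/16)\|y\|_2^2\le x^{b\epsilon/16}\|y\|_2^2$. □

**Lemma 8.** *In the No case, every $A\subseteq V$ satisfies $\|W^\ell1_A\|_r\le8(\pi(A)+1/q)$.*

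PROOF. Put $\gamma=\pi(A)+1/q$. Suppose that $z:V\to[0,1]$ has mean at most $\gamma$, and that $\|z\|_r\le R\gamma$ with $R\ge4$. We claim that

$$\|W^{\ell_0}z\|_r\le2\sqrt R\,\gamma.\tag{6.1}$$

Let $w_t=(W^tz-\gamma\sqrt R)_+$. By Markov's inequality its support has measure at most $R^{-1/2}\le\frac12$. We have $w_{t+1}\le Ww_t$. Since $r\ge2$, Jensen's inequality gives $w_{t+1}^{r/2}\le W(w_t^{r/2})$. Lemma 7, applied to $w_t^{r/2}$, now yields

$$\|w_{t+1}\|_r^r\le\max\{R^{-b\epsilon/32}\|w_t\|_r^r,\ q^{-r}\}.$$

Consequently $\|w_{\ell_0}\|_r^r\le\max\{R^{-r}(R\gamma)^r,\ q^{-r}\}=\gamma^r$. Since $W^{\ell_0}z\le\gamma\sqrt R+w_{\ell_0}$, (6.1) follows.

Initially $\|1_A\|_r\le1\le4q\gamma$. By (6.1) and induction,

$$\|W^{j\ell_0}1_A\|_r\le4q^{2^{-j}}\gamma .$$

At $j=j_0$ this is at most $8\gamma$. □

**Lemma 9.** *Put $\beta=4r(32r/b+1)$. In the Yes case, for $q$ larger than an absolute constant, $\|W^\ell1_U\|_r^r\ge q^{-1}(\ln q)^{-\beta}$.*

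PROOF. We have $\langle1_U,W1_U\rangle\ge(1-\epsilon)\pi(U)$. Jensen's inequality for the spectral measure of $1_U$ gives $\langle1_U,W^\ell1_U\rangle\ge(1-\epsilon)^\ell\pi(U)$. Thus the mean of $W^\ell1_U$ over $U$ is at least $(1-\epsilon)^\ell\ge e^{-2\epsilon\ell}$. By Jensen's inequality again,

$$\|W^\ell1_U\|_r^r\ge q^{-1}e^{-2r\epsilon\ell}.$$

Finally, $\epsilon\ell\le j_0(32r/b+1)$, and $j_0\le2\ln\ln q$ for large $q$. □

PROOF OF THEOREM 3. Take $q=\lfloor M/(\ln M)^{\beta+1}\rfloor$. Define a probability distribution on $V^r$ by

$$\nu(v_1,\dots,v_r)=\sum_{u\in V}\pi(u)\prod_{i=1}^rW^\ell(u,v_i).$$

The search problem has three kinds of boxes.

| box | cost | hazard | immediate predecessors |
|---|---|---|---|
| root | $1/q$ | $0$ | none |
| $[i,v]$, for $1\le i\le r$, $v\in V$ | $\pi(v)/r$ | $0$ | root |
| $(v_1,\dots,v_r)\in V^r$ | $0$ | $M\nu(v_1,\dots,v_r)$ | $[1,v_1],\dots,[r,v_r]$ |

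Since $r$ and $\ell$ are fixed, the construction takes polynomial time. It has $p(S)\le h(S)=M$.

*The realizer.* Number the vertices $1,\dots,|V|$, and write $\bar v=|V|+1-v$. Assign vectors in $\mathbb R^{2r}$ as follows. The root receives 0. The box $[i,v]$ receives $(v,\bar v)$ in coordinates $2i-1$ and $2i$, and zeros elsewhere. A tuple receives $(v_1,\bar v_1,\dots,v_r,\bar v_r)$.

These vectors are distinct. Because $(v,\bar v)\le(v',\bar v')$ forces $v=v'$, their coordinatewise order is exactly the constraint order. Sorting by each coordinate, with ties broken lexicographically, gives a realizer of length $2r$. If $d$ is odd, repeat one of its orders.

*The Yes case.* Let $I$ consist of the root, the boxes $[i,v]$ with $v\in U$, and the tuples in $U^r$. This set is initial and costs $2/q$. By Lemma 9,

$$h(I)=M\|W^\ell1_U\|_r^r\ge\frac{M}{q(\ln M)^\beta}\ge\ln M.$$

So a search of $I$ fails with probability at most $1/M$. The other boxes cost at most 1 in all. Hence

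$$\min F\le\frac2q+\frac1M\le\frac3q,\qquad \min J\le\frac{2/q}{1-1/M}\le\frac3q.\tag{6.2}$$

*The No case.* Let $I$ be any nonempty initial set, and put $A_i=\{v:[i,v]\in I\}$. Then $c(I)=r^{-1}\sum_i(\pi(A_i)+1/q)$, and every tuple in $I$ lies in $A_1\times\dots\times A_r$. Hölder's inequality, Lemma 8 and the inequality of arithmetic and geometric means give

$$h(I)\le M\,E_\pi\prod_{i=1}^rW^\ell1_{A_i}\le M\prod_{i=1}^r8\left(\pi(A_i)+\frac1q\right)\le M\,(8c(I))^r.$$

Therefore $G(I)\le\min\{1,h(I)\}\le h(I)^{1/r}\le8M^{1/r}c(I)$, that is, $\psi^*(S)\le8M^{1/r}$.

The proof of Lemma 2 applies, since every nonempty initial set has positive cost. A complete strategy has $F=(1-e^{-M})J$. Thus, for large $M$,

$$\min J\ge\frac1{16M^{1/r}},\qquad \min F\ge\frac1{17M^{1/r}}.\tag{6.3}$$

For each task, the gap between (6.2) and (6.3) is at least $q/(51M^{1/r})$. For large $M$ this exceeds $M^{1-1/r}/(\ln M)^{\beta+2}$. The perturbation of Section 3 completes the proof, with $\beta_d=\beta+2$. □

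**Corollary.** *Assume SSE and $\mathrm P\ne\mathrm{NP}$, and fix $d\ge2$. For either task, let $\alpha_d(M)$ be the infimum of the ratios attainable for the second problem with $p(S)\le M$ and a given realizer of length $d$. Then*

$$\lim_{M\to\infty}\frac{\ln\alpha_d(M)}{\ln M}=1-\frac1{\lfloor d/2\rfloor},$$

*and $\alpha_d$ is bounded if and only if $d\le3$.*

PROOF. Combine Theorems 2 and 3. □

## 7. Conclusion

For the first problem, dimension affects only the constant. That problem is solvable exactly in dimension 2 (Ambühl and Mastrolilli (2009)), and within $2-2/d$ given a realizer of length $d$ (Ambühl, Mastrolilli, Mutsanas and Svensson (2011)). Its index task is polynomial for every order. For the second problem, under the assumptions of the Corollary, even the index task has no constant ratio in dimension 4. The common description of optimal strategies thus cannot be strengthened to a common efficient algorithm with bounded loss.

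Section 4 stays close to earlier work. For $m=0$ and $\Gamma=1$ it gives the known factor 2 and the lower bound of Bansal and Khot (2009), whose reduction we adapt. The bound on $F$ in Theorem 1(a) follows the analysis of Sidney's decomposition for nonlinear costs by Schulz and Verschae (2016).

Several tools in Sections 5 and 6 are borrowed. Lemma 3 is a weighted relative of the shallow cutting lemma of Matoušek (1992), proved by the sampling method of Clarkson and Shor (1989). Lemma 5 adapts the argument of Feige, Lovász and Tetali (2004). Lemma 7 is a local Cheeger inequality, and the truncation in Lemma 8 comes from the spectral profile method; see Goel, Montenegro and Tetali (2006).

Dense subgraph problems have been used before to obtain conditional lower bounds for precedence-constrained covering (McClintock, Mestre and Wirth (2017); see also Szyfelbein and Dereniowski (2026)), for minimum unions (Chlamtáč, Dinitz and Makarychev (2017)), and for a problem on rectangles (Kumar, Sintos and Suri (2019)). To our knowledge, the dependence on dimension in Theorems 2 and 3, with matching exponents, is new.

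Two questions remain. One is the correct power of $\ln M$. The other is whether the hypotheses can be removed. A recent preprint of Jansen and Ohnesorge (2027) obtains NP-hardness for a scheduling threshold that had rested on Bansal and Khot's conjecture; we have not used it. Theorem 3 needs only the NP-hardness of the gap in Lemma 6.
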